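\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\poly}{\operatorname{poly}}

\title{Identification in Robust Entropy-regularized\\ Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fixed environment, the reward of a standard entropy-regularized expert can be learned only up to potential-based shaping, however many known payments are added to it. One would expect a robust expert with an unknown uncertainty set to reveal even less. We show that it typically reveals much more. For arbitrary $(s,a)$-rectangular sets, the reward solves a linear system built from the expert's response to payments alone, and this system describes the identified set exactly. For strictly convex sets, either the expert behaves exactly like a standard one or its reward is identified up to a constant. For distinct, fully supported KL balls that contain no point mass, finitely many arbitrarily small payments determine the whole model: the reward up to a constant, the nominal dynamics, every radius, the discount factor and the temperature. The proof uses the Ax--Schanuel theorem, and it also gives identification of almost every reward in two settings without payments. Finally, we give an algorithm that recovers the reward at the optimal rate $\epsilon^{-2}$, up to logarithms, without knowing the dynamics and without solving any MDP.
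\end{abstract}

\section{Introduction}
This paper concerns inverse reinforcement learning (IRL) from an expert who does not trust its model of the dynamics. Mai and Jaillet \cite{MJ} developed the robust entropy-regularized Markov decision process (ER-MDP) largely in order to recover rewards from such experts. They showed how to compute the expert's policy, and they observed in experiments that a learner who knows the uncertainty set does better than one who ignores it. Their work leaves open whether the reward is determined by behavior at all. It also requires the learner to be told what the expert is afraid of.

There are good reasons for pessimism. Even without ambiguity, adding a shaping term $\Phi(s)-\gamma\bbE[\Phi(s')|s,a]$ to the reward changes no decision \cite{NHR}. Known payments, such as subsidies or task rewards, do not help, because the invariance holds under every payment. The usual remedies are to restrict the reward or to observe experts in several known environments. Robustness adds an unknown convex set at every state-action pair, and an action may now be avoided either because it is unpleasant or because it is ambiguous.

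Our main contribution is to show that robustness removes the classical obstruction. A payment changes the expert's worst-case dynamics, so a single robust expert acts as if it had been moved through many environments. A shaping term stays hidden only if it is a shaping term in all of them. We prove the following.
\begin{itemize}
\item For any $(s,a)$-rectangular set, we find exactly which rewards are compatible with the response to payments. The answer is the same whether or not the learner knows the set, the discount factor and the temperature (Theorem~\ref{th:linear}). For strictly convex sets, any detectable robustness identifies the reward up to a constant (Theorem~\ref{th:dichotomy}).
\item The reward can then be learned from sampled actions by bisection and least squares. The cost is polynomial in the size of the problem, the horizon and a condition number, and it has the optimal dependence on the accuracy up to logarithms (Theorem~\ref{th:algo} and Proposition~\ref{prop:lower}).
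\item For KL balls, the sets used in the experiments of \cite{MJ}, reward identification reduces to the connectivity of a graph (Theorem~\ref{th:KLreward}). When the balls are distinct and fully supported, \emph{every} parameter of the expert is identified (Theorem~\ref{th:KLall}). This is our strongest result, and it has no exceptional set of parameters. For a standard expert, neither the reward, the dynamics nor the discount factor is identified.
\item When the KL model is known, no payment is needed. One robust and one standard expert in the same environment determine almost every reward (Theorem~\ref{th:passive}).
\end{itemize}
The results on KL balls rest on a fact that may be useful elsewhere: the worst-case distributions of different balls satisfy no nontrivial polynomial relation (Lemma~\ref{lem:free}).

\textbf{Related work:} Robust dynamic programming goes back to \cite{Iyengar,Nilim}. Non-identification for standard experts is classical in econometrics \cite{MT}, where the discount factor also needs additional restrictions \cite{AD}. The closest results to ours are those of Cao, Cohen and Szpruch \cite{Cao} and Rolland et al.\ \cite{Rolland}. They identify the reward by intersecting the shaping spaces of several known environments or discount factors. We use the same idea of intersection, but our environments are unknown and are generated by the expert itself. Adding known task rewards to a hidden one is the protocol of Amin, Jiang and Singh \cite{AJS}, whose experts are standard and whose environments are known. Batra \cite{Batra} describes the kernels that have the same optimal actions for all rewards, and Letcher et al.\ \cite{Letcher} recover kernels from numerical $Q$-values, which we do not observe. Viano et al.\ \cite{Viano} study a mismatch between the dynamics of the learner and those of the expert. Risk-sensitive and non-separable preferences are estimated from behavior in \cite{Majumdar,Lu}. In static decision theory, it is known that departures from a single prior can separate beliefs from state-dependent utility \cite{Dreze,Hill}. We are not aware of an earlier identification theorem for robust ER-MDPs.

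Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:theory} gives the general results and the algorithm, and Section~\ref{sec:app} draws some consequences. Section~\ref{sec:KL} treats KL balls and Section~\ref{sec:conclusion} concludes. The theorems are proved in the supplementary material. We write $\one$ for an all-ones vector, $e_j$ for a unit vector and $\ran$ for the column space of a matrix. Logarithms, exponentials and products of vectors are taken entrywise, and a dot denotes the inner product.

\section{Problem description}\label{sec:problem}
Let $\cS=\{1,\dots,n\}$ be the states and $\cA$ a set of $m$ actions, with $n,m\ge2$. A \emph{model} is a tuple $(r,\cQ,\gamma,\eta)$. Here $r\in\bbR^{\cS\times\cA}$ is the reward, $\gamma\in(0,1)$ is the discount factor and $\eta>0$ is the temperature. The uncertainty set $\cQ=\prod_{s,a}\cQ_{sa}$ is a product of nonempty compact convex sets of distributions on $\cS$. The model is \emph{standard} if $\cQ$ is a single kernel.

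We view a kernel $q$ as an $nm\times n$ matrix with rows $q_{sa}$. The matrix $E$ of the same size is defined by $(EV)_{sa}=V(s)$. For $V\in\bbR^\cS$, put
\[
\sigma_{sa}(V)=\min_{q_{sa}\in\cQ_{sa}}q_{sa}\cdot V,\qquad F(V)=EV-\gamma\sigma(V).
\]
A \emph{payment} is a known vector $u\in\bbR^{\cS\times\cA}$ that is added to $r$. The expert maximizes its worst-case discounted entropy-regularized return for $r+u$. By \cite[Theorem 3.1]{MJ}, its value $V^u$ is the fixed point of the $\gamma$-contraction
\[
\cT_u[V](s)=\eta\ln\sum_{a}\exp\Big(\big(r_{sa}+u_{sa}+\gamma\sigma_{sa}(V)\big)/\eta\Big),
\]
and its policy $\pi^u$ is the corresponding softmax. Equivalently,
\begin{equation}\label{eq:bellman}
r+u-\eta\ln\pi^u=F(V^u).
\end{equation}
We call $u\mapsto\pi^u$ the \emph{response}. The learner observes policies, or actions sampled from them, and never observes values. Adding a constant to $r$ does not change the response, so the most one can hope for is to determine $r+\bbR\one$.

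We call $V$ \emph{regular} if $\sigma$ is differentiable at $V$. This means that the worst-case kernel $q^V$ is unique, and then $q^V$ is the Jacobian of $\sigma$. A payment $u$ is regular if $V^u$ is. Almost every value and almost every payment is regular (Lemma~\ref{lem:basic}).

\section{Theoretical Properties and Algorithms}\label{sec:theory}
We first determine what the response reveals about the reward. We then show how to extract it from finitely many decisions.

\subsection{Theoretical Properties}
The shaping terms of a kernel $q$ form the $n$-dimensional space $\ran(E-\gamma q)$, which contains $\one$. The shaping terms common to all worst-case kernels form the subspace
\[
L=\bigcap_{V\text{ regular}}\ran(E-\gamma q^V).
\]

\begin{theorem}[The identified set]\label{th:linear}
Consider any model.
\begin{itemize}
\item[(i)] At every regular $u$, the map $u\mapsto\ln\pi^u$ has a Jacobian $J(u)$ with null space $\ran(E-\gamma q^{V^u})$, and
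\begin{equation}\label{eq:linear}
\eta=\frac{n(m-1)}{\operatorname{tr}J(u)},\qquad J(u)\,r=J(u)\,(\eta\ln\pi^u-u).
\end{equation}
\item[(ii)] If a model $(r',\cQ',\gamma',\eta')$ has the same response on a nonempty open set $O$, then $\eta'=\eta$, and $r-r'\in\ran(E-\gamma q^{V^u})$ for every regular $u\in O$.
\item[(iii)] The rewards of the models that have the same response everywhere form exactly the set $r+L$. Each of them occurs with the true $\cQ$, $\gamma$ and $\eta$.
\end{itemize}
\end{theorem}
The proof is in Section~\ref{pf:linear}. Neither $\cQ$ nor $\gamma$ appears in \eqref{eq:linear}. The reason is that $F$ is positively homogeneous, so scaling the left side of \eqref{eq:bellman} leaves the policy unchanged. For a standard model, $L$ is the full shaping space of \cite{NHR}. The next result shows that, for strictly convex sets, nothing lies between this case and full identification.

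\begin{theorem}[All or nothing]\label{th:dichotomy}
Assume that every nonconstant $V$ is regular. Then exactly one of the following holds.
\begin{itemize}
\item[(i)] $L=\bbR\one$, so the response determines the reward up to a constant.
\item[(ii)] For some $\bar q\in\cQ$, the response equals that of the standard model $(r,\{\bar q\},\gamma,\eta)$.
\end{itemize}
\end{theorem}
The assumption holds if each $\cQ_{sa}$ is a point or a strictly convex body of dimension $n-1$. Examples are ellipsoids and intersections of several likelihood bounds with positive empirical frequencies. Case (ii) does occur. If all $\cQ_{sa}$ are translates of one set, then ambiguity lowers all action values by the same amount.

\subsection{Approximate Reward Recovery and Complexity Analysis}
In a \emph{query}, the learner chooses a payment $u$ and a state $s$, and sees one action drawn from $\pi^u(\cdot|s)$. Equation \eqref{eq:linear} cannot be used directly in this setting. The Jacobian may be discontinuous, and some action probabilities may be exponentially small.

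To measure how well the problem is conditioned, fix an action $a_0$ and let $R:\bbR^{\cS\times\cA}\to\bbR^\cS$ extract the entries $(s,a_0)$. For $y\in\bbR^\cS$, let $W(y)$ be the worst-case value of always playing $a_0$ under the reward $y$, so that $RF(W(y))=y$. Set
\[
g=F\circ W,\qquad \Gamma(y)=I-Dg(y)R,\qquad
\kappa^2=\min_{z\perp\one,\ \|z\|_2=1}\bbE\,\|\Gamma(Y)z\|_2^2,
\]
where $Y$ is uniform on $[-1,1]^\cS$.

\begin{theorem}[Model-free robust IRL]\label{th:algo}
We have $\kappa>0$ if and only if $L=\bbR\one$. Suppose that $\|r\|_\infty\le1$ and that the learner knows only $\eta$, a bound $H\ge1/(1-\gamma)$ and a bound $0<\kappa_0\le\min\{\kappa,1\}$. For $\epsilon,\delta\in(0,1/2)$, there is an algorithm that, with probability at least $1-\delta$, returns $\hat r$ with $\min_c\|\hat r-r-c\one\|_2\le\epsilon$. It uses
\[
\widetilde O\Big(\poly(n,m,H,1/\kappa_0)\,\big(1+\eta^2/\epsilon^2\big)\Big)
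\]
queries and arithmetic operations. It offers $\widetilde O(\poly(n,m,H,1/\kappa_0))$ distinct payments, each of norm $\widetilde O(\poly(n,m,H)(1+\eta))$.
\end{theorem}
Here $\widetilde O$ hides logarithmic factors in all parameters, including $1/\epsilon$ and $1/\delta$. The sets $\cQ_{sa}$ need not be smooth or have a finite description. The algorithm (Section~\ref{pf:algo}) uses the fact that the payments making the expert indifferent between all actions form a cone with apex $-r$. It intersects approximate tangent planes of this cone, then repeats at half the scale around the new estimate. The rate cannot be improved even if everything except $r$ is known.

\begin{proposition}\label{prop:lower}
Suppose that $\cQ,\gamma,\eta$ are known and that, for some kernel $p$, we have $\KL(q_{sa}\|p_{sa})\le\beta$ for all $q\in\cQ$ and all $(s,a)$. Let $\epsilon\le1/3$. If an algorithm with at most $T$ queries achieves the above accuracy with probability $3/4$ for every $\|r\|_\infty\le1$, then $T\ge(1-\gamma)^4\eta^2/(72\beta\epsilon^2)$.
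\end{proposition}

\section{Applications}\label{sec:app}
We note three consequences of these results and of the argument behind them.

\textbf{Transfer.} A reward known only up to shaping can prescribe the wrong behavior once the dynamics change. The estimate of Theorem~\ref{th:algo} does not have this defect. Under any other dynamics or uncertainty set, with any discount factor $\gamma'$, a policy that is optimal for $\hat r$ loses at most $2\epsilon/(1-\gamma')$ under $r$.

\textbf{Learning the Uncertainty Sets.} Suppose that $a_0$ involves no ambiguity, as is natural for a replacement or exit action. For $y\in L$, the potential $\Phi$ in $y=(E-\gamma q^V)\Phi$ is fixed by the rows of $a_0$. Hence $q^V_{sa}\cdot\Phi$ does not depend on $V$. So $\sigma_{sa}$ is linear on the line $\bbR\Phi$, which means that $q_{sa}\cdot\Phi$ is constant on $\cQ_{sa}$. It follows that $L=\bbR\one$ as soon as the differences of points within the sets $\cQ_{sa}$ together span $\one^\perp$. This covers polytopes such as total variation balls.

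If, in addition, $\gamma$ and the transitions of $a_0$ are known, then \eqref{eq:bellman} yields first $V^u$ and then $\sigma(V^u)$, up to a common constant. Since $V^u$ ranges over $\bbR^\cS$, the response determines $\sigma$, and therefore every set $\cQ_{sa}$, with no parametric assumption.

\textbf{$(s)$-rectangular Sets.} Let $\cQ$ be compact, convex and only $(s)$-rectangular. By the saddle point in \cite[Theorem 3.2]{MJ}, $\pi^u=\pi$ holds exactly when $r+u-\eta\ln\pi=(E-\gamma q)V$ for some $V$ and some $q$ that is worst for $(\pi,V)$. Each level set of the response is therefore invariant under dilations about $\eta\ln\pi-r$. If a model with reward $r'$ and the same $\eta$ has the same response, the level set is also invariant under dilations about $\eta\ln\pi-r'$. These two families generate all translations along $r-r'$. Thus $r'$ produces the same response with the true $\cQ$ and $\gamma$, and knowing them again adds nothing to reward identification.

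\section{Uncertainty Models}\label{sec:KL}
We now take $\cQ_{sa}=\{q_{sa}:\KL(q_{sa}\|p_{sa})\le\beta_{sa}\}$, where $p$ is the expert's nominal kernel. We call such a ball \emph{proper} if the support of $p_{sa}$ has at least three states and
\[
0<\beta_{sa}<-\ln\max_{s'}p_{sa}(s').
\]
The upper bound says that the ball contains no point mass. Two balls are \emph{distinct} if their pairs $(p_{sa},\beta_{sa})$ differ.

\textbf{The reward.} Join two states by an edge if some proper ball has both in its support, and call the result the \emph{ambiguity graph}.

\begin{theorem}\label{th:KLreward}
Assume that each $\cQ_{sa}$ is either $\{p_{sa}\}$ or a proper ball, and that no state has the same proper ball for all its actions. Then
\[
L=\{(E-\gamma p)\Phi:\ \Phi\text{ is constant on each component of the ambiguity graph}\}.
\]
Any model, with KL balls or not, that has the same response on some nonempty open set has its reward in $r+L$. In particular, the reward is identified up to a constant if and only if the ambiguity graph is connected.
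\end{theorem}
The open set may consist of arbitrarily small payments. The theorem applies to sparse models such as slippery grid worlds, at every radius for which the balls are proper.

\textbf{The whole model.} Call a model \emph{dense} if its $nm$ balls are proper, pairwise distinct and supported on all of $\cS$. Such a model has $D=nm(n+1)+2$ real parameters.

\begin{theorem}\label{th:KLall}
If two dense models have the same response on a nonempty open set, then
\[
p'=p,\qquad\beta'=\beta,\qquad\gamma'=\gamma,\qquad\eta'=\eta,\qquad r'-r\in\bbR\one.
\]
Moreover, fix any dense model and draw $D+1$ payments independently from any probability density. With probability one, the same conclusion holds for every dense model that produces the same $D+1$ policies.
\end{theorem}
This fails completely at $\beta=0$. Let $p$ be positive, let $\gamma'$ be close to $\gamma$, and let $G$ be close to $I$ with $G\one=\frac{1-\gamma'}{1-\gamma}\one$. Then $p'=(E-(E-\gamma p)G)/\gamma'$ is a kernel whose shaping space for $\gamma'$ equals that of $p$ for $\gamma$. By Lemma~\ref{lem:basic}(a) it gives the same response. A standard expert thus hides an $(n^2-n+1)$-dimensional family of pairs $(p,\gamma)$, in addition to the shaping terms.

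\textbf{Without payments.} We finally return to the setting of \cite{MJ}, in which the learner knows everything except $r$ and only watches.

\begin{theorem}\label{th:passive}
Consider a dense model with $p,\beta,\gamma,\eta$ known, and assume that the columns of $p$ are pairwise distinct.
\begin{itemize}
\item[(i)] For almost every reward that depends only on the state, the expert's policy determines it up to a constant among all such rewards.
\item[(ii)] Suppose that we also see the policy of a standard expert with the same reward and any known kernel, discount factor and temperature, for instance $p,\gamma,\eta$. For almost every $r\in\bbR^{\cS\times\cA}$, the two policies determine $r$ up to a constant among all rewards.
\end{itemize}
\end{theorem}
The condition on the columns cannot be dropped. If the permutation $P$ swaps two states with equal columns, then $F(V)-F(PV)=E(V-PV)=(E-\gamma p)(V-PV)$. With $V$ the robust expert's value, subtracting this vector from $r$ changes neither its policy nor that of the nominal standard expert.

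\section{Conclusion}\label{sec:conclusion}
Robustness makes an entropy-regularized expert more informative about its reward. The reward can be separated from the expert's fears without any model of those fears, and for dense KL models the fears can be recovered as well.

The results have limits. Those of Section~\ref{sec:KL} concern exact policies and are qualitative. They show that $\kappa>0$ without bounding it from below, and Proposition~\ref{prop:lower} shows that many samples are needed when the radii are small. The algorithm estimates only the reward, and its payments are not small. Stability bounds for the remaining parameters, and a version of Theorem~\ref{th:KLall} for sparse supports, are left open.

\appendix
\clearpage
\begin{center}\textbf{\huge Supplementary Material}\end{center}

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{th:linear}}\label{pf:linear}
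Let $M=F(\bbR^\cS)$. For a policy $\pi$, let $\Pi$ be the $n\times nm$ matrix that averages over actions according to $\pi$, so that $\Pi E=I$.

\begin{lemma}\label{lem:basic}
Every model has the following properties.
\begin{itemize}
\item[(a)] A positive policy $\pi$ equals $\pi^u$ if and only if $r+u-\eta\ln\pi\in M$.
\item[(b)] In the sup norm, $V^u$ and $\eta\ln\pi^u$ are Lipschitz in $u$, with constants $1/(1-\gamma)$ and $2/(1-\gamma)$.
\item[(c)] For each $u$, the map $c\mapsto V^{u+Ec}$ is a bi-Lipschitz bijection of $\bbR^\cS$. The map $u\mapsto V^u$ is open and onto, and preimages of null sets are null.
\item[(d)] For any kernel $q$ and any $\gamma_0\in[0,1)$, the matrix $\Pi(E-\gamma_0q)$ has a nonnegative inverse. A vector in $\ran(E-\gamma_0q)$ with at most one positive and at most one negative entry is zero.
\item[(e)] For each $y$, the condition $y\in\ran(E-\gamma q^V)$ defines a relatively closed subset of the regular values.
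\end{itemize}
\end{lemma}
\begin{proof}
(a) One direction is \eqref{eq:bellman}. If $r+u-\eta\ln\pi=F(V)$, then $\sum_a\pi(a|s)=1$ says that $V=\cT_u[V]$. So $V=V^u$ and $\pi=\pi^u$.

(b) By contraction, $V^u$ has constant $1/(1-\gamma)$. So does $r+u+\gamma\sigma(V^u)$, and $\eta\ln\pi^u$ is this vector minus $EV^u$.

(c) The inverse map is $V\mapsto V-\cT_u[V]$, which is Lipschitz. The rest follows, using Fubini's theorem for the last claim.

(d) The matrix is $I-\gamma_0\Pi q$ with $\Pi q$ stochastic. Write the vector as $(E-\gamma_0q)\Phi$. A deterministic policy that avoids the negative entry shows that $\Phi\ge0$, and one that avoids the positive entry shows that $\Phi\le0$.

(e) The gradient of a concave function is continuous on the set where it exists. Since $E-\gamma q$ has rank $n$ by (d), the condition says that all minors of order $n+1$ of $[E-\gamma q^V\,|\,y]$ vanish.
\end{proof}

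\textbf{The Jacobian.} Let $u$ be regular, put $q=q^{V^u}$, and let $\Pi$ correspond to $\pi^u$. Expanding the fixed point equation and using (b), we get
\[
V^{u+w}-V^u=\Pi w+\gamma\Pi q\,(V^{u+w}-V^u)+o(\|w\|).
\]
So $V^u$ has derivative $[\Pi(E-\gamma q)]^{-1}\Pi$, and \eqref{eq:bellman} gives
\[
\eta J(u)=I-(E-\gamma q)[\Pi(E-\gamma q)]^{-1}\Pi .
\]
This is a projection with null space $\ran(E-\gamma q)$, so its trace is $nm-n$. It annihilates $r+u-\eta\ln\pi^u=(E-\gamma q)V^u$. This proves (i).

\textbf{Two models.} By (c), almost every $u\in O$ is regular for both models. At such a $u$ they share $J(u)$ and $\pi^u$, so \eqref{eq:linear} gives $\eta=\eta'$ and $J(u)(r-r')=0$. Property (e) extends the conclusion to all regular $u\in O$. This proves (ii).

\textbf{Sharpness.} Since $u\mapsto V^u$ is onto, (ii) shows that every compatible reward lies in $r+L$. Conversely, let $y\in L$. The Lipschitz map $\ln\pi^u$ has derivative zero in the direction $y$ almost everywhere. Hence $\pi^{u+y}=\pi^u$ for all $u$, and $r+y$ gives the same response as $r$. \qed

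\subsection{Proof of Theorem \ref{th:dichotomy}}
The set $M$ is a cone, because $F$ is positively homogeneous. By Lemma~\ref{lem:basic}(a), it is a translate of the set of payments at which the policy is uniform. So $M$ is closed, and $M+L=M$.

Suppose that $L$ contains a nonconstant vector $y$. Since $0\in M$, we have $y=F(\Phi)$ for some $\Phi$, and $\Phi$ is nonconstant because $F$ maps constants to constants. Put $\bar q=q^\Phi$. For every $V$ and $\tau>0$, the vector $(F(\Phi+\tau V)-y)/\tau$ lies in $M$. Letting $\tau\to0$ gives $\ran(E-\gamma\bar q)\subset M$.

The policy $\bar\pi^u$ of the standard model with kernel $\bar q$ therefore satisfies $r+u-\eta\ln\bar\pi^u\in M$. By Lemma~\ref{lem:basic}(a) it equals $\pi^u$, which is case (ii). The two cases exclude each other, since in case (ii) Theorem~\ref{th:linear}(iii) gives $\dim L=n\ge2$. \qed

\subsection{Worst-case Distributions of KL Balls}
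Let $\Omega\subset\bbR^\cS$ be the set of vectors with pairwise distinct entries. Consider one proper ball $(p,\beta)$ with support $I$, and restrict all vectors to $I$. For $V\in\Omega$, the unique minimizer is $q\propto pe^{-tV}$, where $t>0$ solves $\KL(q\|p)=\beta$. Indeed, this divergence increases in $t$, with positive derivative, from $0$ to a limit larger than $\beta$. The implicit function theorem shows that $t$, $q$ and $\sigma=q\cdot V$ are real-analytic on $\Omega$. Define
\begin{equation}\label{eq:x}
x=\ln(q/p)-\beta\one=-t\,(V-\sigma\one),\qquad v=q\cdot x^2>0 .
\end{equation}
Then $q\cdot\one=1$ and $q\cdot x=0$. The aim of this section is the following lemma.

\begin{lemma}\label{lem:free}
Take finitely many distinct proper balls $(p_j,\beta_j)$ with supports $I_j$, and a nonempty connected open set $U\subset\Omega$. The entries of $V$, the functions $t_j$, and the entries of each $q_j$ on $I_j$ with one entry omitted are together algebraically independent over $\bbC$, as functions on $U$.
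\end{lemma}

\textbf{Three elementary facts.} Let $V$ range over a nonempty open subset of $\Omega$.
\begin{itemize}
\item[(F1)] \emph{The vectors $q(V)$ span $\bbR^I$. In particular, no entry of $q$ on $I$ is constant.} Suppose that $w\cdot q=0$ identically. As $Dq$ is the Hessian of $\sigma$, it is symmetric, so $Dq\,w=0$. From $q\propto pe^{-tV}$ we get $w\in\spn(\one,V)$ for every $V$. Since $|I|\ge3$, this forces $w\in\bbR\one$, and then $w=0$.
\item[(F2)] \emph{The vectors $x(V)$ span $\bbR^I$.} If $w\cdot(V-\sigma\one)=0$ identically, differentiation gives $w=(w\cdot\one)q$. As $q$ is not constant, $w=0$.
\item[(F3)] \emph{If two linear maps take parallel values on a Zariski dense set and the second has rank at least two, then the first is a constant multiple of the second.} The values are parallel everywhere, since this is a polynomial condition. The ratios at two points with independent images agree, as one sees by considering their sum.
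\end{itemize}

\textbf{The Ax--Schanuel theorem.} We use the following result of Ax \cite{Ax}. Let $y_1,\dots,y_d$ be analytic functions on a connected open subset of $\bbR^n$, linearly independent over $\mathbb Q$ modulo constants. Then $\bbC(y,e^y)$ has transcendence degree over $\bbC$ at least $d$ plus the generic rank of the Jacobian of $y$.

We need a reformulation in terms of derivations, of a kind familiar from \cite{Ax,Kirby}. Let $x$ be any analytic vector function on $U$. Let $\cW$ be the smallest subspace spanned by rational vectors that contains all differences of values of $x$. Let $K$ be a field of quotients of analytic functions on $U$, finitely generated over $\bbC$ and containing the entries of $V$, $x$ and $e^x$. Write $\cW_K$ for the $K$-span of $\cW$. For a derivation $\partial$ of $K$, put
\[
w(\partial)=e^{-x}\,\partial e^x-\partial x .
\]

\begin{lemma}\label{lem:ax}
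The transcendence degree of $K$ over $\bbC(V)$ is at least $\dim\cW$. For every derivation $\partial$ of $K$ over $\bbC(V)$, both $\partial x$ and $w(\partial)$ lie in $\cW_K$. If $\partial\mapsto w(\partial)$ is injective on these derivations, then its image is all of $\cW_K$.
\end{lemma}
\begin{proof}
Choose $d=\dim\cW$ entries of $x$ that are linearly independent over $\mathbb Q$ modulo constants. For all but countably many $\lambda\in\bbR$, they remain so together with the entries of $\lambda V$. Ax's theorem then gives transcendence degree at least $d+2n$ over $\bbC$. Discarding the $n$ functions $e^{\lambda V}$ and passing to the base field $\bbC(V)$ leaves at least $d$.

If $k$ is an integer vector orthogonal to $\cW$, then $k\cdot x$ and $\prod_i(e^{x_i})^{k_i}$ are constants. Applying $\partial$ to both proves the second claim. Finally, the derivations form a $K$-vector space whose dimension is the transcendence degree, so an injective linear map from it to $\cW_K$ is onto.
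\end{proof}

\textbf{Derivations for one ball.} Take $x$ as in \eqref{eq:x}, let $\partial$ be any derivation over $\bbC$, and put $w=w(\partial)$. Then $\partial q=q\,(w+\partial x)$. Applying $\partial$ to $q\cdot\one=1$ and to $q\cdot x=0$ gives
\begin{equation}\label{eq:constraints}
q\cdot\partial x=-q\cdot w,\qquad \partial q\cdot x=q\cdot w .
\end{equation}
Since $V=\sigma\one-x/t$, it follows that
\begin{equation}\label{eq:dsigma}
\partial\sigma=q\cdot\partial V-(q\cdot w)/t .
\end{equation}
If moreover $\partial V=0$, then \eqref{eq:x} shows that $\partial x$ is a combination of $\one$ and $x$. Equations \eqref{eq:constraints} determine the two coefficients:
\begin{equation}\label{eq:B}
\partial x=Bw,\qquad\text{where}\qquad Bw=-(q\cdot w)\,\one+\big(q\cdot w-(qx)\cdot w\big)\,\frac xv .
\end{equation}
We have $B\one=-\one+x/v$ and $Bx=-x$. Hence the matrix $B=B(V)$ has range $\spn(\one,V)$, and
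\begin{equation}\label{eq:nil}
(B^2+B)w=-(q\cdot w)\,x/v .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:free}]
Let $x=(x_j)_j$ and $K=\bbC(V,x,e^x)=\bbC(V,t,q)$. Over $\bbC(V)$, this field is generated by the $\sum_j|I_j|$ remaining functions in the statement. By Lemma~\ref{lem:ax}, it suffices to show that $\cW=\bigoplus_j\bbR^{I_j}$.

\textbf{$\cW$ is invariant.} Let $\partial$ be a derivation over $\bbC(V)$. If $w(\partial)=0$, then $\partial x=0$ by \eqref{eq:B}, so $\partial q=0$ and $\partial=0$. By Lemma~\ref{lem:ax}, every $w\in\cW$ is therefore of the form $w(\partial)$, and $(B_jw_j)_j=\partial x\in\cW_K$. So $\cW$ is invariant under all the block diagonal matrices $\bigoplus_jB_j(V)$, $V\in U$. We regard each $\bbR^{I_j}$ as a module over the algebra that these matrices generate.

\textbf{Each block is simple.} Suppose that a submodule of $\bbR^{I_j}$ contains $w\ne0$. By (F1), $q_j\cdot w\ne0$ on a nonempty open set. By \eqref{eq:nil}, the submodule contains $x_j(V)$ for all $V$ in that set. By (F2), it is the whole block.

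\textbf{No two blocks are isomorphic.} Let $T$ be invertible with $TB_j(V)=B_k(V)T$ for all $V\in U$. The ranges of the matrices $B_j(V)$ intersect in $\bbR\one$, and likewise for $k$, so we may scale $T$ to have $T\one=\one$. Applying both sides to $\one$ gives $Tx_j/v_j=x_k/v_k$.

The maps $V\mapsto T(V|_{I_j})$ and $V\mapsto V|_{I_k}$ into $\bbR^{I_k}/\bbR\one$ thus take parallel values on $U$. By (F3) they are proportional. Comparing their null spaces gives $I_j=I_k$, and then $Tw=cw+(\ell\cdot w)\one$ for some $c\neq0$ and some vector $\ell$. Comparing the coefficients of $\one$ and $x_k/v_k$ in $TB_jw=B_kTw$, we find
\[
q_j=c\,q_k+\ell,\qquad q_jx_j=c\,q_kx_k .
\]
Fix $i\in I_j$. The entry $z=q_k(i)$ ranges over an interval by (F1), and on this interval
\[
(cz+\ell_i)\ln\frac{cz+\ell_i}{e^{\beta_j}p_j(i)}=cz\ln\frac{z}{e^{\beta_k}p_k(i)} .
\]
Two differentiations give $c^2/(cz+\ell_i)=c/z$, so $\ell_i=0$. Hence $c=1$ and $e^{\beta_j}p_j=e^{\beta_k}p_k$. The balls are distinct, so $j=k$.

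A submodule of a direct sum of pairwise non-isomorphic simple modules is a sum of some of them. No $x_j$ is constant, so $\cW$ projects nontrivially on every block. It is therefore the whole space.
\end{proof}

\subsection{Proof of Theorem \ref{th:KLreward}}
Let $L_0$ be the subspace displayed in the theorem. If $\Phi$ is constant on the components, then $q\Phi=p\Phi$ for all $q\in\cQ$. So $L_0\subset L$.

Now suppose that $y\in\ran(E-\gamma q^V)$ for all $V$ in some nonempty open subset of $\Omega$. By Theorem~\ref{th:linear}(ii) and Lemma~\ref{lem:basic}(c), it remains only to show that $y\in L_0$. Group the pairs $(s,a)$ that have the same proper ball into a class. The minors of order $n+1$ of $[E-\gamma q\,|\,y]$ are polynomials in $q$ that vanish at these kernels $q^V$. By Lemma~\ref{lem:free}, they vanish whenever each class is given an arbitrary common row on its support and the remaining rows are those of $p$.

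Taking $q=p$ gives $y=(E-\gamma p)\Phi$ for some $\Phi$. Next, replace the rows of one class $j$ by the point mass at some $i\in I_j$. The resulting kernel $\tilde q$ satisfies $y=(E-\gamma\tilde q)\tilde\Phi$ for some $\tilde\Phi$. By assumption, some deterministic policy avoids class $j$. On its rows $\tilde q$ agrees with $p$, so $\tilde\Phi=\Phi$ by Lemma~\ref{lem:basic}(d). The rows of class $j$ now give $\Phi(i)=p_j\cdot\Phi$. Thus $\Phi$ is constant on each $I_j$, and $y\in L_0$. \qed

\subsection{A Rigidity Lemma}
In this section the models are dense, so $n\ge3$, and $j$ ranges over $\cS\times\cA$. Call a subspace $Z\subset\bbR^{\cS\times\cA}$ \emph{admissible} if $\one\in Z$, $\dim Z\le nm-n$, and $Z$ contains no $e_j$. We use the same letter for its span over a larger field.

For admissible $Z$ and each $j$, the implication
\begin{equation}\label{eq:generic}
(E-\gamma q)X\in Z+\spn(e_j)\quad\Longrightarrow\quad X\in\spn(\one)
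\end{equation}
holds for all kernels $q$ outside the zero set of a nonzero polynomial. Indeed, $(E-\gamma q)\one\in Z$, so \eqref{eq:generic} says that the last $n-1$ columns of $E-\gamma q$ are independent modulo $Z+\spn(e_j)$. This subspace has codimension at least $n-1$, and those columns are unconstrained on the affine hull of the kernels. By Lemma~\ref{lem:free}, \eqref{eq:generic} holds at $q=q^V$ for almost every $V$, and also over any field of functions containing the entries of $q^V$. It implies that $e_j\notin\ran(E-\gamma q)+Z$.

\begin{lemma}\label{lem:rigid}
Take two dense models and an admissible $Z$. Let $V\mapsto V'$ be an analytic diffeomorphism between connected open sets $U,U'\subset\Omega$ such that
\[
V'(1)=V(1)\qquad\text{and}\qquad F(V)-F'(V')\in Z\qquad\text{for all }V\in U .
\]
Then there are an $n\times n$ permutation matrix $P$, a permutation $\psi$ of $\cS\times\cA$ and a constant $\lambda>0$ such that
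\[
p'_j=Pp_{\psi(j)},\qquad\beta'_j=\beta_{\psi(j)},\qquad V'-\lambda PV\in\bbR\one .
\]
Moreover, the ranges of $E-\lambda EP$ and $\gamma I-\lambda\gamma'\Psi$ lie in $Z$, where $(\Psi z)_j=z_{\psi(j)}$.
\end{lemma}
\begin{proof}
We evaluate $t',q',x',\sigma'$ at $V'$ and regard them as functions on $U$. Lemma~\ref{lem:free} applies to each model separately. Differentiating the hypothesis gives
\[
\ran(E-\gamma q)+Z=\ran(E-\gamma'q')+Z=:Y .
\]
This holds at every point of $U$, and hence over the field $K=\bbC(V,x,q,V',x',q')$.

\textbf{The logarithms are affinely related.} Apply Lemma~\ref{lem:ax} to the vector function $(x,x')$. Let $\partial$ be a derivation of $K$ over $\bbC(V)$, and write $w(\partial)=(w,w')$. Put $d(w)=(q_j\cdot w_j/t_j)_j$ and define $d'(w')$ in the same way. Applying $\partial$ to the hypothesis and using \eqref{eq:dsigma}, we obtain
\begin{equation}\label{eq:joint}
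\gamma\,d(w)-\gamma'd'(w')-(E-\gamma'q')\,\partial V'\in Z .
\end{equation}
Suppose that $w=w'=0$. Then \eqref{eq:generic} and $\partial V'(1)=0$ give $\partial V'=0$. Now \eqref{eq:B} applies to both models and gives $\partial=0$. Lemma~\ref{lem:ax} and \eqref{eq:joint} therefore show that
\[
\gamma\,d(w)-\gamma'd'(w')\in Y\qquad\text{for every }(w,w')\in\cW .
\]
Let $(w,0)\in\cW$, so that $d(w)\in Y$. The space $Y$ is defined over $\bbC(q)$, and the functions $1/t_j$ are linearly independent over that field. So $(q_j\cdot w_j)e_j\in Y$ for each $j$. Since $e_j\notin Y$, (F1) gives $w=0$. In the same way, $(0,w')\in\cW$ implies $w'=0$.

By the proof of Lemma~\ref{lem:free}, $\cW$ projects onto each of its two factors. It is thus the graph of an invertible rational matrix $A$, and
\[
\ln q'=A\ln q+c\quad\text{on }U
\]
for a constant vector $c$.

\textbf{The affine map is a permutation.} For each $j$, consider the function $\sum_i\exp\big((A\ln q+c)_{ji}\big)-1$ on the set of all positive kernels. It is analytic, and it is algebraic because $A$ is rational. If it were not identically zero, it would satisfy a polynomial equation whose constant coefficient is a nonzero polynomial in the free entries of $q$. That polynomial would vanish at $q^V$ for all $V\in U$, contrary to Lemma~\ref{lem:free}.

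So $\ell\mapsto A\ell+c$ maps the set of logarithms of positive kernels into itself, and by symmetry so does its inverse. It therefore preserves the convex hull of this set, which is
\[
C=\Big\{\ell:\ \sum_ie^{\ell_{ji}}\le1\text{ for all }j\Big\}.
\]
The recession cone of $C$ is the nonpositive orthant. Hence $A$ is a permutation matrix times a positive diagonal matrix. Every coordinate has supremum $0$ on $C$, so $c=0$. The entries of $q'$ are thus positive powers of distinct entries of $q$, and each row of these powers sums to one for every kernel $q$.

Group the $n$ terms of such a sum by the row of $q$ they come from. Each group has a constant sum, since the rows vary independently. A group that uses some but not all entries of a row takes both values $0$ and $1$ at point masses. So all $n$ terms come from one row. On an edge of the simplex we get $z^a+(1-z)^b=1$ with $a,b>0$, and letting $z\to0$ gives $a=1$. We conclude that
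\[
q'_j=P_jq_{\psi(j)}
\]
for a permutation $\psi$ and permutation matrices $P_j$.

\textbf{The permutations agree.} Taking logarithms, we have
\[
t'_jV'\equiv t_{\psi(j)}P_jV+c_j\pmod{\one},\qquad c_j=\ln p'_j-P_j\ln p_{\psi(j)} .
\]
By \eqref{eq:generic}, $V'$ is the unique solution of the linear system $(E-\gamma'q')V'-(E-\gamma q)V\in Z$, $V'(1)=V(1)$. Its entries therefore lie in $\bbC(V,q)$, over which $t_{\psi(j)}$ is transcendental. It follows that both $P_jV$ and $c_j$ are parallel to $V'$ modulo $\one$.

Since $V'$ fills an open set and $n\ge3$, we get $c_j\in\bbR\one$. Hence $p'_j=P_jp_{\psi(j)}$ and $\beta'_j=\KL(q'_j\|p'_j)=\beta_{\psi(j)}$. Also, modulo $\one$, $V'$ is a positive multiple of every $P_jV$. By (F3), $P_k^{-1}P_j$ acts on $\bbR^\cS/\bbR\one$ as a positive scalar. A permutation matrix with this property is the identity: the scalar is $1$ because the order is finite, and then the trace equals the size. So all $P_j$ equal one matrix $P$.

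We now have $V'=\lambda(V)PV+\mu(V)\one$ with $\lambda(V)>0$, and so $\sigma'=\lambda(V)\Psi\sigma+\mu(V)\one$. The hypothesis becomes
\[
EV-\gamma\sigma\equiv\lambda(V)\,(EPV-\gamma'\Psi\sigma)\pmod Z .
\]
The map $(V,q)\mapsto(V,qV)$ has an image with nonempty interior. By Lemma~\ref{lem:free}, the pairs $(V,\sigma(V))$ are therefore Zariski dense in $\bbR^\cS\times\bbR^{\cS\times\cA}$. Both linear maps of $(V,\sigma)$ in the last display are onto the quotient by $Z$, whose dimension is at least $n$. By (F3), $\lambda(V)$ is a constant and the congruence holds for all pairs $(V,\sigma)$. This is the last claim of the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th:KLall}}
\textbf{An open set of payments.} Theorems~\ref{th:linear} and~\ref{th:KLreward} give $\eta'=\eta$ and $r-r'\in\bbR\one$. By \eqref{eq:bellman}, $F(V^u)-F'(V'^u)\in\bbR\one$ on the open set. The maps $RF$ and $RF'$ are bijections of $\bbR^\cS$ that preserve congruence modulo $\one$ in both directions. On $\Omega$ they are local analytic diffeomorphisms. Hence $V'^u\equiv(RF')^{-1}RF(V^u)$ modulo $\one$.

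By Lemma~\ref{lem:basic}(c), we can choose $u$ in the open set with $V^u,V'^u\in\Omega$, and the values at nearby payments cover a neighborhood of $V^u$. On a smaller neighborhood, define $V'$ as $(RF')^{-1}RF(V)$ shifted by a constant so that $V'(1)=V(1)$. This is an analytic diffeomorphism, and Lemma~\ref{lem:rigid} applies with $Z=\bbR\one$. It shows that $P$ and $\Psi$ act modulo $\one$ as the positive scalars $1/\lambda$ and $\gamma/(\lambda\gamma')$. Both matrices are therefore identities and both scalars are $1$. Thus $p'=p$, $\beta'=\beta$ and $\gamma'=\gamma$.

\textbf{Finitely many payments.} We count dimensions in the manner of \cite{Sontag}. The policy, as a function of the parameters and the payment, is definable in the real exponential field. This structure is o-minimal \cite{Wilkie}, so the dimension theory of \cite[Chapter 4]{vdD} applies.

Let $\vartheta$ be a dense model that violates the conclusion. By the first part, the set of payments at which $\vartheta$ agrees with the true model has empty interior, and so has dimension at most $nm-1$. Put $k=D+1$. The tuples $(\vartheta,u_1,\dots,u_k)$ with agreement at every $u_i$ form a definable set of dimension at most $D+k(nm-1)<knm$. Its projection to $(u_1,\dots,u_k)$ is a null set. \qed

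\subsection{Proof of Theorem \ref{th:passive}}
Let $Z=\ran(E-\gamma_0p^0)$. In case (ii), $p^0$ and $\gamma_0$ are the kernel and discount factor of the standard expert. In case (i), take $\gamma_0=0$. By Lemma~\ref{lem:basic}(d), $Z$ is admissible.

Suppose that $r$ and $r'$ give the same observations, with robust values $V$ and $V'$. Then $F(V)-F(V')=r-r'\in Z$. If $V-V'$ is constant, so is $r-r'$. Let $\cH=\{V:V(1)=0\}$, and let $f$ be the map $F$ modulo $Z$, restricted to $\cH$. Call $V'\ne V$ a \emph{partner} of $V$ if $f(V')=f(V)$. By Lemma~\ref{lem:basic}(c), it suffices to show that almost no $V\in\cH$ has a partner.

Let $\cH^\circ$ be the open subset of $\cH\cap\Omega$ on which $Df$ is injective. It has full measure by \eqref{eq:generic}. Since $f$ is Lipschitz, $f(\cH\setminus\cH^\circ)$ has zero $(n-1)$-dimensional Hausdorff measure. Since $f$ is locally bi-Lipschitz on $\cH^\circ$, almost no $V$ has a partner outside $\cH^\circ$.

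Cover the pairs of distinct points of $\cH^\circ$ by countably many products $U_1\times U_2$ of disjoint open sets on which $f$ is an analytic embedding. Suppose that $\{V\in U_1:f(V)\in f(U_2)\}$ has positive measure, and take a density point that belongs to it. Near its image, $f(U_2)$ is the zero set of finitely many analytic functions. Composed with $f$, they vanish on a set of positive measure, and hence on a neighborhood of the density point. There, the partner in $U_2$ defines an analytic diffeomorphism $V\mapsto V'$. Extend it so that it commutes with adding constants.

Apply Lemma~\ref{lem:rigid} to two copies of the model. The columns of $I-\lambda\Psi$ lie in $Z$, so they vanish by Lemma~\ref{lem:basic}(d). Thus $\Psi=I$ and $\lambda=1$. Then $Pp_j=p_j$ for all $j$, and $P=I$ because the columns of $p$ are distinct. Hence $V'=V$, which contradicts $U_1\cap U_2=\emptyset$. \qed

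\section{Relevant Algorithms and Discussions}

\subsection{Model-free Robust IRL and Proof of Theorem \ref{th:algo}}\label{pf:algo}
\textbf{The map $g$.} Value iteration shows that each entry of $W$ is concave, nondecreasing, positively homogeneous and $H$-Lipschitz in the sup norm. Each entry $g_{sa}=W(\cdot)(s)-\gamma\sigma_{sa}\circ W$ is therefore positively homogeneous and is a difference of two concave $H$-Lipschitz functions. Also $g(y+c\one)=g(y)+c\one$, and
\begin{equation}\label{eq:mono}
0\le g_{sa}(y+ce_s)-g_{sa}(y)\le Hc\qquad\text{for }c\ge0 .
\end{equation}
To see \eqref{eq:mono}, let $X=W(y+ce_s)-W(y)$. Then $0\le X\le Hc$, and $X(s')\le\gamma\max X$ for $s'\ne s$. So $X$ is largest at $s$, and the increment of $g_{sa}$ lies in $[0,X(s)]$.

For almost every $y$, the value $W(y)$ is regular. Then $Dg(y)=(E-\gamma q)[R(E-\gamma q)]^{-1}$ with $q=q^{W(y)}$, so $\Gamma(y)$ has null space $\ran(E-\gamma q)$. The map $W$ is a homeomorphism and $\Gamma$ is invariant under positive scaling. With Lemma~\ref{lem:basic}(e), this shows that $\bbE\|\Gamma(Y)z\|_2^2=0$ if and only if $z\in L$, which proves the first claim.

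\textbf{Finding indifference payments.} Put $h(y)=g(y+Rr)-r$. We show how to estimate $h(y)$ to accuracy $2\xi$ when $\|y\|_\infty\le b$. Since $Rh(y)=y$, it suffices to estimate $\theta^*=h_{sa}(y)$ for $a\neq a_0$. We have $|\theta^*|\le b_1:=2H(b+1)+1$. For a trial value $|\theta|\le b_1$, offer the payment
\[
u_{sa}=\theta-\eta\ln2,\qquad u_{sa_0}=y(s)-\eta\ln2,\qquad u_{s'a_0}=y(s')\quad(s'\ne s),
\]
with all remaining entries equal to $-\Lambda$. For any $\Lambda\ge0$ we have $\|V^u\|_\infty\le b_2:=H(1+b_1+\eta\ln(2m))$. Choose
\[
\Lambda=1+2b_2+\eta\ln\big(m(2+12H\eta/\xi)\big).
\]
By \eqref{eq:bellman}, the actions paid $-\Lambda$ have total probability at most $\min\{1/2,\xi/(12H\eta)\}$ at each state. Let $\zeta(s')$ be $-\eta$ times the logarithm of the total probability of the other actions at $s'$. Then $0\le\zeta\le\xi/(6H)$.

Put $\Delta=\eta\ln\big(\pi^u(a|s)/\pi^u(a_0|s)\big)$ and $c=\eta\ln\big((1+e^{\Delta/\eta})/2\big)$. The number $c$ lies between $0$ and $\Delta$, and $R(u-\eta\ln\pi^u)=y+ce_s+\zeta$. Since $F=g\circ RF$, equation \eqref{eq:bellman} says that $u-\eta\ln\pi^u=h(y+ce_s+\zeta)$. Its entry $(s,a)$ reads
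\[
\theta=\Delta-c-\zeta(s)+h_{sa}(y+ce_s+\zeta).
\]
Hence $\theta-\theta^*$ is within $(2H+1)\|\zeta\|_\infty\le\xi/2$ of
\[
(\Delta-c)+\big(h_{sa}(y+ce_s)-h_{sa}(y)\big),
\]
and by \eqref{eq:mono} this number lies between $0$ and $H\Delta$.

So if $|\theta-\theta^*|\ge\xi$, then $\Delta$ has the sign of $\theta-\theta^*$ and $|\Delta|\ge\xi/(2H)$. In that case the probabilities of $a$ and $a_0$ at $s$ differ by at least $\frac12\tanh(\xi/(4H\eta))$. Comparing their counts in $O\big((1+H^2\eta^2/\xi^2)\ln(1/\delta')\big)$ queries reveals the sign with probability $1-\delta'$. Bisection with these comparisons keeps $\theta^*$ within $\xi$ of the current interval. It reaches accuracy $2\xi$ after $O(\ln(2+b_1/\xi))$ steps.

\textbf{The algorithm.} Adding a constant to $r$ does not change $h$. From now on we therefore take $r\perp\one$ with $\|r\|_2\le\sqrt{nm}$. Start with $\hat r=0$ and $\rho=\sqrt{nm}$, and repeat the following steps while $\rho>\epsilon$. The numbers $N$ and $1/\tau$ are polynomial in $n,m,H,1/\kappa_0$ and are chosen below.
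\begin{enumerate}
\item Let $f(y)=(h(\rho y-R\hat r)+\hat r)/\rho$. Draw $y_1,\dots,y_N$ uniformly from $[-2n,2n]^\cS$. Use bisection to find estimates $\hat f$, accurate to $\tau^2$ in each entry, at all points $y_i$ and $y_i+\tau e_k$.
\item Let $G_i$ be the matrix with columns $(\hat f(y_i+\tau e_k)-\hat f(y_i))/\tau$. Compute
\[
\hat z\in\operatorname*{argmin}_{z'\perp\one}\ \sum_i\big\|(I-G_iR)z'-\big(G_iy_i-\hat f(y_i)\big)\big\|_2^2 .
\]
\item Run steps 1 and 2 independently $O(\ln(1/\delta'))$ times. Keep an estimate $\hat z$ that is within $1/3$ of more than half of the estimates, or any estimate if there is none.
\item Replace $\hat r$ by the projection of $\hat r+\rho\hat z$ on the ball of radius $\sqrt{nm}$, and halve $\rho$.
\end{enumerate}

\textbf{Each round halves the error.} Assume that $\|r-\hat r\|_2\le\rho$ and that the bisections succeed. Put $z=(r-\hat r)/\rho$. By homogeneity, $f(y)=g(y+Rz)-z$. With $\Gamma_i=\Gamma(y_i+Rz)=I-Df(y_i)R$, Euler's identity for $g$ gives, almost surely,
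\[
\Gamma_iz=Df(y_i)\,y_i-f(y_i).
\]
The point $y_i+Rz$ falls in $[-(2n-1),2n-1]^\cS$ with probability $(1-\frac1{2n})^n\ge\frac12$, and it is then uniform on that cube. So $\bbE\|\Gamma_iw\|_2^2\ge\kappa^2\|w\|_2^2/2$ for $w\perp\one$. The entries of $\Gamma_i$ are bounded by $1+2H$. Apply Hoeffding's inequality to the entries of $\Gamma_i^{\top}\Gamma_i$. For polynomially large $N$, with probability at least $0.95$,
\begin{equation}\label{eq:cond}
\frac1N\sum_i\|\Gamma_iw\|_2^2\ge\frac{\kappa_0^2}{4}\|w\|_2^2\qquad\text{for all }w\perp\one .
\end{equation}

Finite differences of a concave function are accurate at a random point, as observed in \cite{LSV}. For a concave $H$-Lipschitz function $\varphi$ on $\bbR$ and almost every $t$,
\[
0\le\varphi'(t)-\frac{\varphi(t+\tau)-\varphi(t)}\tau\le\varphi'(t)-\varphi'(t+\tau).
\]
The right side integrates to at most $2H\tau$ over $[-2n,2n]$. Each entry of $G_i-Df(y_i)$ therefore has expected absolute value at most $(H+2)\tau$. Put $\alpha=\kappa_0/100$. By Markov's inequality, for polynomially small $\tau$ and with probability at least $0.95$, every $i$ satisfies
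\[
\|(I-G_iR)-\Gamma_i\|_{\mathrm{op}}\le\alpha,\qquad\|G_iy_i-\hat f(y_i)-\Gamma_iz\|_2\le\alpha .
\]
In that case the root mean square residual in step 2 is at most $2\alpha$ at $z$, and hence also at $\hat z$. Together with \eqref{eq:cond}, this gives $(\kappa_0/2-\alpha)\|\hat z-z\|_2\le4\alpha$. So $\|\hat z-z\|_2<1/6$ with probability at least $0.9$.

With probability $1-\delta'$, more than half of the estimates in step 3 are this accurate. The selected one then exists and is within $1/2$ of $z$. The projection in step 4 does not increase the error, so the new error is at most $\rho/2$.

\textbf{Complexity.} There are $O(\ln(nm/\epsilon))$ rounds. Each evaluates $h$ at $\widetilde O(Nn)$ points, of sup norm at most $b=(2n+2)\sqrt{nm}$, with $\xi=\rho\tau^2/2\ge\epsilon\tau^2/2$. Choose $\delta'$ so that the failure probabilities of all comparisons and rounds add up to at most $\delta$. The stated bounds follow. \qed

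\subsection{Proof of Proposition \ref{prop:lower}}
Put $H=1/(1-\gamma)$. Since $n\ge2$, there is $y=(E-\gamma p)\Phi$ with $y\perp\one$ and $\|y\|_2=3\epsilon$. Then $\|\Phi\|_\infty\le3H\epsilon$. We compare the rewards $0$ and $y$.

For every $V$, Pinsker's inequality gives $F(V+\Phi)=F(V)+y-w$ with $\|w\|_\infty\le\sqrt{2\beta}\,\|\Phi\|_\infty$. By Lemma~\ref{lem:basic}(a), the policy for reward $y$ and payment $u$ therefore equals the policy for reward $0$ and payment $u+w$, for some such $w$. By Lemma~\ref{lem:basic}(b), the log-probabilities of any answer under the two rewards differ by at most
\[
\omega=6H^2\sqrt{2\beta}\,\epsilon/\eta .
\]
By Hoeffding's lemma, each query contributes at most $\omega^2/2$ to the KL divergence between the two laws of the transcript.

The two rewards are at distance $3\epsilon$ modulo constants, so a successful algorithm tells them apart with error at most $1/4$ under each. The total variation distance between the two laws is then at least $1/2$, and Pinsker's inequality gives $T\omega^2/2\ge1/2$. This is the claimed bound. \qed

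\end{document}
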